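# Stress with Orthogonal Ordering Constraints is Hard to Approximate, Even on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained stress majorization is used to improve a given drawing while keeping the horizontal and vertical order of its nodes. We ask how close to the optimum any efficient method for this task can come. For every fixed $\varepsilon>0$, the least stress of an order-preserving layout in the plane is NP-hard to approximate within a factor $n^{2/5-\varepsilon}$. This holds even for crossing-free drawings of unweighted caterpillars, or of trees of maximum degree three. For crossing-free drawings of paths, additive error $n^{2-\varepsilon}$ is NP-hard to achieve, and the exponent 2 is best possible. On the other hand, two one-dimensional quadratic programs give a constant-factor approximation for paths and an $O(n)$-approximation for trees.

**Keywords:** graph layout, stress, orthogonal ordering, hardness of approximation

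## 1 Introduction

Stress-based layout methods look for node positions whose Euclidean distances match the distances in the graph [11, 12]. Dwyer, Koren and Marriott [9] showed that stress majorization can be made to respect the left/right and above/below order of a given drawing at little extra cost, and they used it to redraw geographic networks such as a rail map. Their solver converges to the optimum of each quadratic subproblem. This leaves open how the final stress compares with that of the best order-preserving layout. There is a good reason to hope for a guarantee. In one dimension stress minimization is NP-hard [7], but it becomes convex once the order of the nodes is known, and a geographic drawing supplies that order on both axes.

In this paper we show that knowing both orders is far from enough. Unless P = NP, no polynomial-time method comes within a factor $n^{2/5-\varepsilon}$ of the optimum, even if the network is an unweighted tree drawn without crossings. Even for a path, which has zero stress when unconstrained, no such method achieves additive error $n^{2-\varepsilon}$. We also show that the multiplicative lower bound cannot be extended to paths: two instances of the quadratic program of [9] approximate their optimum within a constant factor.

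## 2 Background

The closest earlier work is that of Brandes and Pampel [3]. They proved that it is NP-hard to decide whether an embedded path has an order-preserving drawing that is rectilinear, or one with uniform edge lengths. Delling et al. [6] proved hardness for other regular sets of edge directions. From this line of work we borrow the idea of encoding truth values by horizontal and vertical segments that communicate through the ordering. Those results concern exact conditions on the edges. Stress allows any condition to be violated at a price, and it involves all pairs of nodes, with ideal distances and weights dictated by the graph. For a different order-preserving problem, removing overlaps between rectangles in minimum area, Bandyapadhyay et al. [2] gave a constant-factor approximation.

For unconstrained stress, Demaine et al. [7] proved NP-hardness in one dimension, on dense graphs and with an inverse-polynomial additive gap. They simulate heavy nodes by cliques, and we use small attached trees for the same purpose. They and Bakshi et al. [1] also gave approximation algorithms, whose guarantees contain an additive term $\varepsilon n^2$. Polynomial-factor hardness is known for the worst-case distortion of embedding a general metric in fixed dimension [14], an objective that a single badly drawn pair can spoil.

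## 3 Problem formulation

We are given a connected unweighted graph with $n$ nodes and graph-theoretical distances $d_{uv}$. For a layout $X$ with positions $X_u=(x_u,y_u)$, put

$$e_{uv}=\frac{\|X_u-X_v\|}{d_{uv}}-1,\qquad \mathrm{stress}(X)=\sum_{u<v}e_{uv}^2 .$$

This is the stress function of [9], with weights $d_{uv}^{-2}$.

We are also given a straight-line *reference drawing* in which no two nodes share an abscissa or an ordinate. A layout is *feasible* if $x_u\le x_v$ whenever $u$ is left of $v$ in the reference drawing, and $y_u\le y_v$ whenever $u$ is below $v$. Let OPT be the least stress of a feasible layout. Placing all nodes at one point shows that $\mathrm{OPT}\le\binom n2$. Requiring strict inequalities would give the same infimum, since we can add a small multiple of the reference drawing to any feasible layout.

A layout is *flat* if it lies on a coordinate axis. In a feasible flat layout the signs of all differences are known, so the stress is a convex quadratic function (a classical observation; see [4]). Minimizing it is an instance of Quadratic Programming with Orthogonal Constraints (QPOC) [9], and can be done exactly in polynomial time [13].

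We describe reference drawings by *sketches*, in which nodes are distinct but may share a coordinate. The map $(x,y)\mapsto(x+\eta y,\,y+\eta x)$, for a small rational $\eta>0$, removes the ties, keeps all strict inequalities and creates no crossings. We use only two properties of the resulting instance:

1. Every feasible layout weakly respects the strict inequalities of the sketch.
2. If $f$ and $g$ are nondecreasing, then applying $(x,y)\mapsto(f(x),g(y))$ to the sketch gives a feasible layout.

## 4 Construction

We reduce from 3-SAT. The formula has variables $v_1,\dots,v_N$ and $M$ clauses. Each clause has three literals on distinct variables, listed by increasing variable index. We may assume that $K=N+M$ is large. For an integer $\lambda\ge10K$, set

$$r=\lambda^2,\qquad s=100r,\qquad H=\lambda s,\qquad W=\lambda^2s .$$

The logic is carried by bars of length $\Theta(s)$, spaced $H$ apart vertically and $W$ apart horizontally. Because these three scales are well separated, distances along a curve that visits the bars are nearly Euclidean, however the bars turn.

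The literal $v_i$ has the *row* $[iH,iH+s]$ on the $y$-axis, and $\neg v_i$ has the row $[iH+s,iH+2s]$. Clause $j$ has four *columns* $[jW+(p-1)s,\,jW+ps]$, $p=1,\dots,4$, on the $x$-axis. The *box* of its $p$-th literal is the product of its $p$-th column and the row of that literal. The fourth column is spare.

We draw a curve from $(0,(N+1)H)$ down to the origin. For $j=1,\dots,M$ in turn, it then proceeds as follows:

1. It follows the $x$-axis to $(jW+5s,0)$, goes up to $(jW+5s,s)$, and goes left to $(jW,s)$.
2. For $p=1,2,3$, it goes up to the lower left corner of the $p$-th box and follows the diagonal to the upper right corner.
3. It goes right to abscissa $jW+6s$ and down to the $x$-axis.

This curve is simple. Its integer points form a path, the *spine*, except that in the segments $\{0\}\times[iH,iH+2s]$ and $[jW,jW+4s]\times\{0\}$ we keep only the points with even coordinates. These *short-cut segments* therefore have $s$ and $2s$ edges, respectively.

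There are $N+4M$ *bars*. A *literal bar* consists of the nodes in the interior of a box. A *variable bar* or *clause bar* is a vertical or horizontal short-cut segment, respectively, extended by $r$ spine nodes at each end. The first $r$ nodes and the last $r$ nodes of a bar are its two *pads*.

To each pad node we attach $\lambda^3-1$ new nodes. Attaching them as leaves gives a caterpillar. Attaching them as a balanced binary tree, joined to the pad node by one edge, gives a tree of maximum degree three. In both cases their graph distance from the pad node is at most some $h=O(\log\lambda)$, with $h\le r$. We draw them without crossings on one side of the bar, within distance $1/4$ of the pad node.

The nodes of a pad and the nodes attached to them are the *heavy nodes* of that pad. There are $\lambda^5$ of them. The spine has $O(K\lambda^4)$ nodes, so $n=\Theta(K\lambda^5)$.

**Lemma 1.** *Choose one heavy node of each pad, and place the chosen nodes so that they weakly respect the strict inequalities of the sketch. If $|e_{uv}|\le1/50$ for the two chosen nodes of every bar, then the formula is satisfiable.*

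*Proof.* The graph distance between the two chosen nodes is at least $0.98s$ for a literal bar, at most $1.04s$ for a variable bar, and at most $2.04s$ for a clause bar. Their Euclidean distances are therefore at least $0.9s$, at most $1.1s$ and at most $2.1s$, respectively. By the width and height of a bar we mean the absolute coordinate differences of its chosen nodes.

Call a literal *tall* if one of its bars has height greater than $0.55s$. In the sketch, the chosen nodes of a literal bar lie in the open box, and those of a variable bar lie strictly below and above the two rows of the variable. So the heights of a bar of $v_i$ and a bar of $\neg v_i$ sum to at most $1.1s$. These literals cannot both be tall, and hence some assignment makes every tall literal true.

Similarly, the widths of the three literal bars of a clause sum to at most $2.1s$. If none of its literals were tall, each width would be at least $s\sqrt{0.9^2-0.55^2}>0.71s$, which is impossible. □

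**Lemma 2.** *If the formula is satisfiable, there is a feasible layout in which:*

*(a) attached nodes coincide with their pad node, and $e_{uv}=0$ for any two pad nodes of the same bar;*

*(b) every node is within $O(Ks)$ of its position in the sketch;*

*(c) $|e_{uv}|\le3$ for all pairs.*

*Proof.* Fix a satisfying assignment, and let $\tau_j\in\{1,2,3\}$ be the number of true literals of clause $j$. Define continuous functions $f,g$ with $f(0)=g(0)=0$ and slope 1, with the following exceptions. The slope of $g$ is 0 on the row of every false literal. The slope of $f$ is 0 on every column that belongs to a true literal, and is $\tau_j-1$ on the spare column of clause $j$. Round the sketch to the nearest integer point and apply $(f,g)$. The result is feasible, and attached nodes coincide with their pad node.

A true literal bar becomes vertical and a false one horizontal, with unit edges in both cases. A vertical short-cut segment receives length $s$. A horizontal one receives length $(3-\tau_j)s+(\tau_j-1)s=2s$. These lengths equal the numbers of edges, and the adjacent pads keep unit edges. This proves (a).

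Part (b) holds because $|f(x)-x|$ and $|g(y)-y|$ are at most $2Ks$. Every edge has length at most 4, which gives (c). □

### 4.1 Size of the gap

We must also account for the pairs that play no part in the logic.

**Lemma 3.** *The layout of Lemma 2 has stress $O(K^6\lambda^8\log\lambda)$.*

*Proof.* The spine has $O(K^2H)$ edges off the $x$-axis, only $O(Ks)$ integer points were omitted, and the sketch has height $O(KH)$. Hence, for every pair, both $d_{uv}$ and $\|X_u-X_v\|$ are within $O(K^2H)$ of the horizontal distance between $u$ and $v$ in the sketch. Thus

$$|e_{uv}|\le\min(3,\Delta/d_{uv}),\qquad \Delta=O(K^2\lambda^3).\tag{1}$$

For a fixed node $u$ there are at most two spine nodes at each graph distance $t$. Since $\sum_{t\ge1}\min(9,\Delta^2/t^2)=O(\Delta)$, the pairs that contain a spine node contribute $O(n\Delta)=O(K^3\lambda^8)$.

All remaining pairs consist of two heavy nodes. Let the variable bars form one *group*, and let the four bars of each clause form another. For nodes of different groups we have $d_{uv}=\Omega(W)$, so (1) gives $|e_{uv}|=O(K^2/\lambda)$.

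Between different bars of one group, the spine is $y$-monotone and has $O(s)$ horizontal edges. Here $d_{uv}=\Omega(H)$, and both $d_{uv}$ and $\|X_u-X_v\|$ are within $O(Ks)$ of the vertical distance in the sketch. So $|e_{uv}|=O(K/\lambda)$. Pairs from different bars therefore contribute $O(n^2K^4/\lambda^2)=O(K^6\lambda^8)$ in total.

Finally, let $u$ and $v$ belong to one bar, with their pad nodes at distance $t$. Then $\|X_u-X_v\|=t\le d_{uv}\le t+2h$. Hence $|e_{uv}|\le1$, and also $|e_{uv}|\le2h/t$ if $t>0$. Given $u$ and $t$, there are at most $2\lambda^3$ choices of $v$. These pairs contribute $O(n\lambda^3h)=O(K\lambda^8\log\lambda)$. □

We can now prove the main result.

**Theorem 1.** *For every fixed $\varepsilon\in(0,1/5)$ it is NP-hard to distinguish $\mathrm{OPT}\le n^{8/5+\varepsilon}$ from $\mathrm{OPT}\ge n^{2-\varepsilon}$. This holds for crossing-free reference drawings of caterpillars, and also of trees of maximum degree three. In particular, on these inputs OPT is NP-hard to approximate within a factor $n^{2/5-\varepsilon}$.*

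*Proof.* Suppose that the formula is unsatisfiable, and take any feasible layout. By Lemma 1, some bar has $|e_{uv}|>1/50$ for all $\lambda^{10}$ pairs of heavy nodes from its opposite pads. Thus $\mathrm{OPT}\ge\lambda^{10}/2500$. If the formula is satisfiable, Lemma 3 gives $\mathrm{OPT}=O(K^6\lambda^8\log\lambda)$.

Take $\lambda=K^c$, so that $n=\Theta(K^{5c+1})$ and the construction takes polynomial time. For a sufficiently large integer $c=c(\varepsilon)$ and all large $K$, the first bound is at least $n^{2-\varepsilon}$ and the second is at most $n^{8/5+\varepsilon}$. The last statement follows by using $\varepsilon/3$ in place of $\varepsilon$. □

## 5 Paths

### 5.1 Additive error

A path has no attached nodes to serve as weights, so we create weights by folding it. Number its nodes $1,\dots,n$ and put

$$P(X)=\sum_{i<j}\frac{\|X_i-X_j\|}{j-i},\qquad Q(X)=\sum_{i<j}\frac{\|X_i-X_j\|^2}{(j-i)^2}.$$

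The stress is $\binom n2-2P+Q$. Feasible layouts form a cone, so optimizing over the scale, as in [5], gives

$$\mathrm{OPT}=\binom n2-\mu^2,\qquad \mu=\sup\{P(X): X\text{ feasible},\ Q(X)=1\}.\tag{2}$$

The idea is that two adjacent runs of $L$ nodes interact with total coefficient $\Theta(L)$ in $P$, but only $O(\log L)$ in $Q$. We can therefore control $P$ by long runs and, almost independently, $Q$ by short zigzags.

Take the construction of Section 4 with $\lambda=c_0K^5$, where $c_0$ is a large integer constant. Choose one spine node of each pad and call these $k\le8K$ nodes *sites*. Number them from left to right in the reference drawing, and let $\pi(a)$ be the vertical rank of site $a$. A placement $Y$ of the sites is feasible if it weakly respects these two orders.

For two sites of one bar, let $\delta_{ab}$ be their distance along the spine. For other pairs, let it be their Euclidean distance in the sketch, rounded up; this is $\Omega(H)$. Given $L>0$ and any weights $R_{ab}\in[L/k,2L]$, consider the following weighted form of Sammon's stress [15]:

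$$\Psi=\min_{Y\text{ feasible}}\ \sum_{a<b}R_{ab}\frac{(\|Y_a-Y_b\|-\delta_{ab})^2}{\delta_{ab}} .$$

If the formula is satisfiable, Lemma 2(a,b) gives $\Psi=O(k^2L\cdot K^2s^2/H)=O(K^4Ls/\lambda)$. Otherwise Lemma 1 gives $\Psi\ge(L/k)\cdot0.98s/2500$. With $\gamma=s/(10^4k)\ge1$ and $c_0$ large enough, we obtain

$$\Psi\le\gamma L\ \text{ if the formula is satisfiable},\qquad \Psi\ge3\gamma L\ \text{ otherwise}.\tag{3}$$

We now simulate $\Psi$ by a path. Fix an integer $c\ge3$. Let $q$ be a sufficiently large fixed power of $2K$, and let $L=q^c$. The notation $\tilde O$ hides a polynomial in $K$ and $\log q$ that does not depend on the choice of $q$.

The path ends with consecutive *blocks* $B_1,\dots,B_k$ of $L$ nodes each. Set

$$R_{ab}=\sum_{i\in B_a,\,j\in B_b}\frac1{|i-j|}\in[L/k,2L],\qquad \omega_{ab}=\frac{qR_{ab}}{L\delta_{ab}} .$$

Note that $\omega_{ab}\le2q$ and $1/\omega_{ab}=\tilde O(1/q)$.

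A run of $t$ nodes that alternate between two points at unit distance contributes $\kappa(t)=\sum_{m<t,\ m\text{ odd}}(t-m)/m^2$ to $Q$. We have $\kappa(1)=0$, and the increments of $\kappa$ lie in $[1,2)$. So we can choose $t_{ab}=O(q)$ with $\omega_{ab}\le\kappa(t_{ab})\le\omega_{ab}+2$.

The sketch of the path consists of the following parts, in order:

1. For each $a<b$, a *horizontal spring* of $t_{ab}$ nodes whose abscissae alternate between $a$ and $b$. Throughout this part the ordinates decrease strictly within $(-1,0)$.
2. A corner node at $(-1,-1)$.
3. For each $a<b$, a *vertical spring* of $t_{ab}$ nodes whose ordinates alternate between $\pi(a)$ and $\pi(b)$. Throughout this part the abscissae increase strictly within $(-1,0)$.
4. The blocks, with the $t$-th node of $B_a$ at
$$\Big(a+\frac{(-1)^t}4+\frac t{8L},\ \ \pi(a)+\frac{(-1)^t}4-\frac t{8L}\Big).$$

This sketch is crossing-free. Up to the corner it is $y$-monotone and lies below the $x$-axis. From the corner to the first node of $B_1$ it is $x$-monotone, and these two portions meet only at the corner. Each block is monotone in $x-y$ and lies above the $x$-axis in its own vertical strip. It starts at its leftmost node and ends at its rightmost node.

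**Lemma 4.** *For this instance,*
$$\mathrm{OPT}=\binom n2-\frac Lq\sum_{a<b}R_{ab}\delta_{ab}+\frac Lq\Psi\pm\tilde O(L^2/q^2).$$

*Proof.* Put $P_0(Y)=\sum R_{ab}\|Y_a-Y_b\|$ and $Q_0(Y)=\sum\omega_{ab}\|Y_a-Y_b\|^2$, and define $\mu_0$ from them as in (2). Rescaling $Y$ by $L/q$ gives

$$\mu_0^2=\max_{Y\text{ feasible}}(2P_0-Q_0)=\frac Lq\Big(\sum R_{ab}\delta_{ab}-\Psi\Big).$$

In particular $\mu_0=\tilde O(L/\sqrt q)$, so it suffices to prove that $|\mu-\mu_0|=\tilde O(L/q^{3/2})$. We will use the bound

$$\max_{a,b}\|Y_a-Y_b\|^2\le\tilde O(1/q)\,Q_0(Y).\tag{4}$$

*Lower bound on $\mu$.* Let $Y$ be feasible. Round each coordinate of the sketch to the nearest $m\in\{1,\dots,k\}$, and replace it by the $m$-th smallest coordinate of $Y$ on that axis. This gives a feasible layout $X^Y$ inside the bounding box of $Y$. Block $B_a$ is placed at $Y_a$, so $P(X^Y)\ge P_0(Y)$.

In $Q(X^Y)$, pairs inside a block contribute nothing. Pairs inside the two springs of $a,b$ contribute $\kappa(t_{ab})\|Y_a-Y_b\|^2$ together. There are $O(k^2)$ pieces (springs, corner and blocks), and the coefficients between any two pieces sum to $O(\log n)$. By (4), $Q(X^Y)\le(1+\tilde O(1/q))Q_0(Y)$. Thus $\mu\ge\mu_0-\tilde O(L/q^{3/2})$.

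*Upper bound on $\mu$.* Let $X$ be feasible with $Q(X)=1$. Its squared edge lengths then sum to at most 1. Let $Y_a$ be the coordinatewise maximum of $X$ over the nodes of $B_a$ with odd $t$. The placement $Y$ is feasible.

In the sketch, the odd nodes of $B_a$ lie strictly to the lower left of $(a,\pi(a))$, and the even nodes strictly to the upper right. Hence, in $X$, every edge of $B_a$ spans an axis-parallel rectangle that contains $Y_a$. Covering $B_a$ by $L/2$ disjoint edges and applying Cauchy–Schwarz gives

$$\sum_{i\in B_a}\|X_i-Y_a\|\le\sqrt{2L}.\tag{5}$$

The shortest edge of $B_a$ has length at most $2/\sqrt L$. A spring node sketched at abscissa $a$ lies horizontally between the ends of this edge, so its abscissa in $X$ is within $2/\sqrt L$ of that of $Y_a$. The same holds for ordinates in vertical springs.

Keep only the $x$-terms of $Q$ inside each horizontal spring and the $y$-terms inside each vertical spring. The square root of their sum is a seminorm. It is at most 1 on $X$ and at least $\sqrt{Q_0(Y)}$ on $X^Y$. On $X-X^Y$ it is $O(\sqrt{|U|/L})$, where $U$ is the set of the $\tilde O(q)$ nodes outside the blocks. Since $L\ge q^3$, the triangle inequality gives

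$$\sqrt{Q_0(Y)}\le1+\tilde O(1/q).\tag{6}$$

As $q$ is large, $|U|\le L$. Let $U'$ consist of the first $|U|$ nodes of $B_1$. Pairs in $U\times U'$ have graph distance less than $2|U|$, so $Q(X)=1$ implies that their mean Euclidean distance is at most 2. Every node of $U'$ is within distance 1 of $Y_1$. Therefore

$$\sum_{i\in U}\|X_i-Y_1\|\le3|U|.\tag{7}$$

Now move each block $B_a$ to $Y_a$ and all of $U$ to $Y_1$. Moving one node changes $P$ by at most $O(\log n)$ times the distance moved. By (5) and (7), the total change is $\tilde O(\sqrt L)$. Afterwards the pairs of block nodes contribute exactly $P_0(Y)$, and the pairs meeting $U$ contribute $\tilde O(q)$ by (4) and (6). Hence

$$P(X)\le\mu_0\sqrt{Q_0(Y)}+\tilde O(\sqrt L)\le\mu_0+\tilde O(L/q^{3/2}).\qquad\square$$

**Theorem 2.** *Fix $\varepsilon>0$. Given a crossing-free reference drawing of an $n$-node path and a rational number $T$, it is NP-hard to distinguish $\mathrm{OPT}\le T$ from $\mathrm{OPT}\ge T+n^{2-\varepsilon}$.*

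*Proof.* Take $c\ge\max(3,3/\varepsilon)$. Choose the power defining $q$ so that the error in Lemma 4 is at most $L^2/(2q)$, and put

$$T=\binom n2-\frac Lq\sum R_{ab}\delta_{ab}+\Big(\gamma+\frac12\Big)\frac{L^2}q .$$

The instance and $T$ are computable in polynomial time. By (3), $\mathrm{OPT}\le T$ if the formula is satisfiable, and $\mathrm{OPT}\ge T+L^2/q$ otherwise. Since $q^c=L\le n\le qL$, we have $L^2/q\ge n^2/q^3\ge n^{2-3/c}$. □

The exponent cannot be raised, because placing all nodes at one point has additive error less than $n^2/2$.

### 5.2 Approximation by flat layouts

We now show that paths behave quite differently from caterpillars under multiplicative error. The first step is a rigidity estimate, in the spirit of [10]: a path of low stress has one dominant direction. For $i<j$, let $\theta_{ij}$ be the unit vector from $X_i$ towards $X_j$, chosen arbitrarily if the two points coincide.

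**Lemma 5.** *For every layout of a path with stress $S$, there is a unit vector $\theta$ with $\sum_{i<j}\|\theta_{ij}-\theta\|^4=O(S)$.*

*Proof.* Suppose that $i<j$ and $a<b$ lie in an interval of length $\Lambda$, and that $j-i$ and $b-a$ are at least $\Lambda/4$. Let $\eta$ be the largest $|e|$ over pairs of distinct nodes among $i,j,a,b$. We claim that

$$\|\theta_{ij}-\theta_{ab}\|^4=O(\eta^2).\tag{8}$$

This is trivial if $\eta\ge1/2$. Otherwise

$$\begin{aligned}2\langle X_j-X_i,X_b-X_a\rangle&=\|X_j-X_a\|^2+\|X_i-X_b\|^2-\|X_j-X_b\|^2-\|X_i-X_a\|^2\\&=2(j-i)(b-a)\pm O(\eta\Lambda^2).\end{aligned}$$

Dividing by the two lengths gives $\langle\theta_{ij},\theta_{ab}\rangle\ge1-O(\eta)$, which implies (8).

Call a pair *long* if $j-i\ge(n-1)/4$, and *short* otherwise. Sum (8) over all choices of two long pairs. Each pair of nodes occurs in $O(n^2)$ of these quadruples, so the sum is $O(n^2S)$. There are $\Omega(n^2)$ long pairs. Hence, for a suitable $\theta=\theta_{ab}$, the long pairs contribute $O(S)$ to the sum in the lemma.

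Let $A$ be the contribution of the short pairs $(i,i+m)$ with $i\le(n+1)/2$. Each has two *successors*, $(i,i+2m)$ and $(i,i+2m+1)$, which exist because $i+2m<n$. All successors are distinct, and each is either long or counted in $A$.

Apply (8) to each of these short pairs and each of its successors. A pair of nodes occurs in only $O(1)$ of the resulting triples, so the right-hand sides sum to $O(S)$. Minkowski's inequality now gives

$$(2A)^{1/4}\le(A+O(S))^{1/4}+O(S^{1/4})\le A^{1/4}+O(S^{1/4}).$$

Thus $A=O(S)$. The short pairs with $j\ge(n+1)/2$ are treated symmetrically. □

**Lemma 6.** *For every layout of a path with stress $S$, there are a coordinate, say $x$, and an increasing 4-Lipschitz function $F:\mathbb R\to\mathbb R$ such that the flat layout $F(x_1),\dots,F(x_n)$ has stress $O(S)$.*

*Proof.* After exchanging the axes and reversing the path if necessary, the first coordinate of $\theta$ is at least $1/\sqrt2$. Call a pair $i<j$ *slow* if $x_j-x_i<(j-i)/4$. For a slow pair, either $|e_{ij}|\ge1/2$, or the first coordinate of $\theta_{ij}$ is less than $1/2$ and so $\|\theta_{ij}-\theta\|>1/5$. By Lemma 5 there are $O(S)$ slow pairs. If $m_i$ denotes the number of slow pairs containing $i$, then $\sum m_i=O(S)$.

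The slow pairs are exactly the inversions of the sequence $z_i=x_i-i/4$. Sort this sequence stably into $\hat z_1\le\dots\le\hat z_n$, and let $\sigma(i)$ be the new position of $z_i$. As in [8], the displacement of an element is at most its number of inversions, so $|\sigma(i)-i|\le m_i$.

Let $G$ interpolate the values $G(i)=\hat z_i+i/4$ linearly, with slope $1/4$ outside $[1,n]$. All slopes of $G$ are at least $1/4$, so $F=G^{-1}$ is increasing and 4-Lipschitz. The number $x_i=\hat z_{\sigma(i)}+i/4$ lies between $G(i)$ and $G(\sigma(i))$. Therefore $|F(x_i)-i|\le m_i$.

The relative errors $e'$ of the flat layout consequently satisfy

$$|e'_{ij}|\le3+4|e_{ij}|\qquad\text{and}\qquad|e'_{ij}|\le\frac{m_i+m_j}{|i-j|}.\tag{9}$$

Charge each pair to an end $i$ with $m_i\ge m_j$. At most $2m_i$ pairs charged to $i$ have $|i-j|\le m_i$, and each of them costs at most $18+32e_{ij}^2$. The other pairs charged to $i$ cost at most $2\sum_{t>m_i}4m_i^2/t^2\le8m_i$ in total. Summing over $i$ gives $O(S+\sum m_i)=O(S)$. □

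**Theorem 3.** *For any reference drawing, the better of the two optimal feasible flat layouts has stress $O(\mathrm{OPT})$ if the graph is a path, and $O(n\cdot\mathrm{OPT})$ if it is a tree.*

*Proof.* Let $X$ be an optimal feasible layout, with stress $S$. Applying an increasing function to one coordinate and setting the other to zero preserves feasibility. So Lemma 6 settles the case of paths.

In a tree, apply Lemma 6 to a longest path $\Pi$, and use the resulting $F$ on all nodes. The first bound in (9) uses only the Lipschitz property, so it holds for every pair. If $\ell$ nodes lie outside $\Pi$, the flat layout therefore has stress $O(S+\ell n)$. It remains to show that $S=\Omega(\ell)$.

A *claw* consists of a centre and three nodes that, for some $t\ge1$, are at graph distance $t$ from it and $2t$ from each other. In the plane, two of the three subtend an angle of at most $120^\circ$ at the centre. Since $1.05\sqrt3<1.9$, some pair in every claw has $|e|\ge1/20$.

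Root the rest of the tree at $\Pi$. Partition the $\ell$ outside nodes into descending chains by continuing from each such node to a child of greatest height. Let $p$ be a node from which chains hang. Two further paths leave $p$ along different edges, each at least as long as any of these chains. If $p\in\Pi$, they run along $\Pi$. Otherwise, one runs down the chain containing $p$, and the other runs up to $\Pi$ and on to one of its ends.

List these two paths first, followed by the chains hanging from $p$ in order of nonincreasing length. A chain node at distance $t$ from $p$ forms a claw with $p$ and the nodes at distance $t$ on the two preceding members of the list. This yields $\ell$ claws in all.

If one of these claws contains a given pair of nodes, its centre is one of the two or their midpoint in the tree. The centre and the pair determine $t$, and leave at most three positions in the list. So each pair lies in $O(1)$ of the claws, and $S=\Omega(\ell)$. □

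## 6 Conclusion and Further Work

We have shown that prescribing the order on both axes leaves stress minimization in the plane hard to approximate within a polynomial factor, even on trees drawn without crossings. Unless P = NP, no better initialization, step size or quadratic solver can remove this worst-case factor in polynomial time. For paths, a constant factor is achievable but additive error $n^{2-\varepsilon}$ is not, which also rules out a fully polynomial approximation scheme.

Our bounds for trees do not meet: assuming P ≠ NP, the best achievable exponent lies between $2/5$ and $1$. We also do not know whether paths admit a polynomial-time approximation scheme. Finally, both reductions use constraints on both axes, so they do not cover the directed-graph setting of [9], where only the vertical axis is constrained.
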